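# Global and Local Communities in Mixture Multi-layer Networks without Separation: Minimax Rates via Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixture multi-layer stochastic block model, each of $L$ networks on $n$ nodes follows one of $m$ unknown partitions. These give the local communities, and their common refinement gives the global communities. Existing guarantees require the classes of layers to be well separated. We ask what can be recovered when the partitions may be arbitrarily close, and we determine the minimax number of misclassified nodes up to constants. Let $d\le1$ be the degree scale of one layer, with $Ld\gtrsim\log n$ and $nd\gtrsim1$. For nonsingular connectivity matrices, this number is $1/(Ld^2)$ for global communities and $1/(Ld^2)+1/(dL^{1/h})$ for local communities, where $h=\lfloor\log_2m\rfloor+1$. For singular matrices the first term gains a logarithm, and $h$ becomes an explicit function of the corank that increases to $2m-1$. Our estimator never clusters the layers, and it runs in polynomial time in the positive definite case.

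## 1 Introduction

A multi-layer network records several kinds of relations among the same nodes, and different relations may group the nodes differently. The mixture multi-layer stochastic block model (MMSBM) of Jing et al. (2020) describes this situation. Every layer has a latent class, and every class has its own partition of the nodes into *local* communities. Nodes that stay together in all classes form a *global* community.

Several methods are available for such data. Stanley et al. (2016) fit a related model of strata. Jing et al. (2020) use a regularized Tucker decomposition, called TWIST, and Fan et al. (2022) use alternating minimization. Lyu et al. (2023) find the optimal error rate for clustering the layers, and Wang et al. (2026) allow the layers to have different densities. For clustering the nodes, minimax rates are known for one network (Zhang and Zhou, 2016), for layers with a common partition (Paul and Chen, 2016), and for independent perturbations of a common partition (Chen et al., 2022). These rates are all exponential.

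The MMSBM guarantees above obtain local communities by clustering the layers and then pooling within each cluster. Jing et al. (2020, Section 3) regard this order as necessary for efficient recovery. Their bounds, and those of the later tensor methods, also depend on the condition number of the concatenated membership matrix. If two partitions differ in only $k$ nodes, that condition number is at least of order $\sqrt{n/k}$. If moreover $kd\ll1$, most layers have no edge at those nodes, and the two classes of layers cannot be separated by any method. This leads to our question.

> *How accurately can global and local communities be recovered if nothing is assumed about how the local partitions overlap?*

A small example shows why the two answers should differ. Take two large communities, $+$ and $-$, that are the same in all layers, and three further nodes that change sides. In one model, four equally likely classes place these nodes as
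$$+++,\qquad +--,\qquad -+-,\qquad --+ .$$
A second model uses the other four sign patterns. The models have the same global communities and no local partition in common. Any two of the three nodes behave identically in both models. The evidence therefore comes from layers in which all three nodes have an edge, and these make up a fraction of order $d^3$.

The paper makes three contributions.

First, we find both minimax rates. They are polynomial in $L$. The local rate has an exponent determined by the number of classes and by the corank of the connectivity matrices. With four or more classes, the global communities can be exactly recoverable while every estimator of the local communities makes polynomially many errors.

Second, we construct an estimator that attains both rates without clustering the layers. It can recover every local partition exactly even when no layer can be classified appreciably better than by chance. It runs in polynomial time when the connectivity matrices are positive definite.

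Third, for singular connectivity matrices we prove a lower bound against low-degree polynomials. It suggests that the exhaustive search we use in that case cannot be avoided.

The closest results concern other mixtures. For Gaussian location mixtures without separation, $2m-1$ moments govern the rate (Heinrich and Kahn, 2018; Wu and Yang, 2020). In high dimension a second-moment term is added (Doss et al., 2023), and our local rate has the same two-term shape. The logarithmic number of moments, and the halving argument behind it, come from population recovery (Wigderson and Yehudayoff, 2016) and mixtures of permutations (Mao and Wu, 2022). Our exponent interpolates between these two regimes. Other borrowed ideas are credited where they are used.

Section 2 sets up the problem and Section 3 describes the estimator. Section 4 collects the tools, Section 5 states the main results, and Section 6 concludes. The proofs are in Section 7.

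## 2 Model framework

### 2.1 The model and the parameter space

We observe independent symmetric adjacency matrices $A_1,\dots,A_L$ on $[n]$. Layer $l$ has a latent label $\ell_l$ with $\mathbb P(\ell_l=j)=\pi_j$. The number of classes is unknown and at most $m$. Given $\ell_l=j$, the entries $A_l(i,i')$, $i\le i'$, are independent, with
$$A_l(i,i')\sim\mathrm{Bern}\big(pP_j(i,i')\big),\qquad P_j=Z_jB_jZ_j^\top .$$
Here $Z_j\in\{0,1\}^{n\times K_j}$ is a membership matrix, $K_j\le K$, and $B_j\in[0,1]^{K_j\times K_j}$ is symmetric. The scale $p$ is known, and $d=np$. The $\pi_j$, $Z_j$ and $B_j$ are unknown.

Fix integers $m\ge2$ and $0\le s\le K-2$, and a constant $c_0\in(0,1)$.

**Condition 1.** For every class $j$:

- (C1) $\pi_j\ge c_0$, and every local community has at least $c_0n$ nodes;
- (C2) any two rows of $B_j$ differ by at least $c_0$ in some entry;
- (C3) at most $s$ singular values of $B_j$ are smaller than $c_0$.

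Let $\Theta$ be the set of parameters satisfying Condition 1. Each requirement concerns one class at a time. The case $s=0$ corresponds to the assumption on $B_j$ in Theorem 5 of Jing et al. (2020).

We work in the sparse regime
$$d\le1,\qquad Ld\ge C_0\log n,\qquad nd\ge C_0, \tag{S}$$
where $C_0$ is a large constant. The second inequality is the usual degree condition for exact recovery. The third asks only for a large constant number of edges per layer. There is no upper bound on $L$.

### 2.2 Local and global memberships

Let $\mathbb V^j$ be the partition given by $Z_j$, and let $\mathfrak V$ be the set of these partitions. Their common refinement $\bar{\mathbb V}$ is the global partition. It has at most $M=K^m$ blocks, which can have any size.

For two partitions, let $\mathcal L$ be the smallest number of nodes whose deletion makes them identical. This is a metric, and it equals the Hamming error minimized over relabelings. For sets of partitions we use the induced Hausdorff metric $\mathcal L_H$. Thus $\mathcal L_H(\widehat{\mathfrak V},\mathfrak V)\le t$ means that each true partition is within $t$ nodes of an estimated one, and conversely.

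### 2.3 The exponent and the rates

Define
$$h=h(m,s)=\max\Big\{\sum_t(w_t-1):\ w_t\in\{2,\dots,s+2\},\ \prod_tw_t\le2m\Big\}, \tag{2.1}$$
where the maximum is over finite sequences. An optimization of this form appears in the covering theorem of Alon and Füredi (1993).

Replacing two factors $w\le w'<s+2$ by $w-1$ and $w'+1$ keeps the sum and lowers the product. So all factors but one can be taken equal to $s+2$, and
$$h=a(s+1)+\Big\lfloor\frac{2m}{(s+2)^a}\Big\rfloor-1,\qquad a=\lfloor\log_{s+2}(2m)\rfloor .$$
In particular, $h(m,0)=\lfloor\log_2m\rfloor+1$, and $h(m,s)=2m-1$ for $s\ge2m-2$.

| $h(m,s)$ | $m=2$ | $3$ | $4$ | $5$ | $6$ | $8$ | $16$ |
|---|---|---|---|---|---|---|---|
| $s=0$ | 2 | 2 | 3 | 3 | 3 | 4 | 5 |
| $s=1$ | 2 | 3 | 3 | 4 | 4 | 4 | 6 |
| $s=2$ | 3 | 3 | 4 | 4 | 5 | 6 | 7 |

Put $\omega=1$ if $s=0$, and $\omega=\log(nLd^2)$ if $s\ge1$. The two rates are
$$R_{\rm glob}=\frac{\omega}{Ld^2},\qquad R_{\rm loc}=\frac{\omega}{Ld^2}+\frac1{dL^{1/h}}. \tag{2.2}$$

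## 3 Methodology: COMET

### 3.1 Co-occurrence and moment estimation

The procedure, which we call COMET, uses small constants $\eta,\tau,\epsilon,\rho$ and large constants $C_1,C_2$. They are fixed in the proofs.

We begin by keeping each edge independently with probability $\rho/4$. This gives the same model with a smaller $p$ and changes (2.2) only by constant factors. In describing and analyzing the procedure we therefore assume $d\le\rho/4$. We then divide the layers into $2M+2$ batches of size $L'=\lfloor L/(2M+2)\rfloor$.

- **Step 1: An incoherent frame.** Find a matrix $U$ with short rows that approximately spans the columns of every $P_j$.
- **Step 2: Global memberships.** Compare nodes through the layers in which both have an edge. Cluster them by Algorithm 1 if $s=0$ and by Algorithm 2 if $s\ge1$.
- **Step 3: Local memberships.** Estimate moments of the edge densities between clusters. Use them to decide which clusters merge in each class.

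### 3.2 Details of the steps

**The frame.** If all $B_j$ are known to be positive semidefinite, let $\widehat U$ hold the eigenvectors for the $mK$ largest eigenvalues of the sum of the first batch.

In general, let $\mathbf A$ be the adjacency tensor of that batch, and minimize
$$\|\mathbf A-\mathbf T\|_\square=\max\big\{\langle\mathbf A-\mathbf T,u\otimes v\otimes w\rangle:\ \|u\|_\infty,\|v\|_\infty,\|w\|_\infty\le1\big\}.$$
The minimum is over tensors $\mathbf T$ with at most $m$ distinct slices, each a symmetric block matrix with at most $K$ communities and entries in $[0,p]$. Let $\widehat U$ be an orthonormal basis for the span of the columns of the fitted slices.

In both cases put $\beta=4\sqrt{mK}/\epsilon$, and obtain $U$ by zeroing the rows of $\widehat U$ that are longer than $\beta/\sqrt n$. This is a variant of the regularization in TWIST. We write $U_v$ for row $v$, viewed as a column vector.

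**The co-occurrence matrix.** Given $F\subseteq[n]$ and a batch, we build an $F\times F$ matrix $\widehat G_F$ by summing over layers. A layer contributes only if exactly two of its edges join $F$ to $F^c$. If these edges are $\{i,v\}$ and $\{i',v'\}$, with $i,i'\in F$, its contribution is
$$\frac n{L'd^2}\,\big(U_v^\top H_lU_{v'}\big)\,\big(e_ie_{i'}^\top+e_{i'}e_i^\top\big). \tag{3.1}$$
In the *plain* version, $H_l=I$. In the *whitened* version,
$$H_l=(\Gamma_l^2+\tau I)^{-1},\qquad \Gamma_l=\frac1d\sum_{v,v'\notin F}A_l(v,v')U_vU_{v'}^\top .$$
Products of two edges from one layer also underlie the method of Lei and Lin (2023). In (3.1) the two edges need not share an endpoint, which makes informative pairs about $n$ times more frequent.

For a matrix $X$, let $X[S,T]$ be its average over $S\times T$. Put $k=\lceil C_1R_{\rm glob}\rceil$ and $\eta_1=4\sqrt{\eta/c_0}$.

> **Algorithm 1: Peeling (whitened version).** Start from $V=[n]$. Repeat at most $M$ times, as long as $|V|>4M^2(k-1)$:
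>
> 1. Take any $F\subseteq V$ of size $N=\min\{|V|,\lfloor\rho/(2d)\rfloor\}$. Compute $\widehat G_F$ on a new batch. Let $\widetilde G$ be its Frobenius projection onto $\{X\succeq0:\max_iX_{ii}\le1/c_0\}$.
> 2. Let $T$ be a largest set of the form $\{i'\in F:\|\widetilde G_{i'}-\widetilde G_i\|^2\le4\eta_1N\}$, $i\in F$, where subscripts denote rows.
> 3. Compute $\widehat G_{T\cup\{i\}}$, $i\in V$, on another new batch. The nodes with $\widehat G_{T\cup\{i\}}[i,T]\ge\widehat G_F[T,T]-c_0/2$ form a cluster. Remove them from $V$.
>
> Any remaining nodes form one more cluster.

Removing large clusters to expose small ones is an idea of Ailon et al. (2013). Our analysis of the projection follows Guédon and Vershynin (2016).

> **Algorithm 2: Probing (plain version).**
>
> 1. On a new batch, compute $g(S,T)=\widehat G_{S\cup T}[S,T]$ for all sets $S,T$ of size $k$.
> 2. Choose a maximal family $\mathcal T$ of such sets with $g(S,S)-2g(S,T)+g(T,T)>5\eta$ for all distinct $S,T\in\mathcal T$.
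> 3. On another new batch, compute the profiles $\phi(i)=(\widehat G_{T\cup\{i\}}[i,T])_{T\in\mathcal T}$.
> 4. Find a largest set of nodes on which $\|\phi(i)-\phi(i')\|_\infty\le2\eta$ is an equivalence relation. Its classes are the clusters, and any other nodes form one more cluster.

Write $\widehat{\mathbb V}$ for the output of Step 2.

**Fitting moments.** Call a cluster *retained* if it has at least $k^*=C_2R_{\rm loc}$ nodes. Call a retained cluster an *anchor* if it has at least $c_0n/(2M)$ nodes. Index the retained clusters by $\mathcal A$ and the anchors by $\mathcal B\subseteq\mathcal A$.

**Definition 1.** A *pattern* is a matrix $X\in[0,1]^{\mathcal A\times\mathcal B}$ of the form $X(a,b)=B(\sigma(a),\sigma(b))$. Here $B$ is a symmetric $K'\times K'$ matrix satisfying (C2) and (C3), $K'\le K$, and $\sigma:\mathcal A\to[K']$ maps $\mathcal B$ onto $[K']$.

A *pattern mixture* is a probability measure $\mu=\sum_j\pi_j\delta_{X_j}$ on patterns, with at most $m$ terms and all $\pi_j\ge c_0$. Each pattern partitions $\mathcal A$ by equality of rows, and $\mathrm{Par}(\mu)$ is the set of these partitions.

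A monomial in the entries of $X$ is *admissible* if it has at most $2m-1$ factors from rows in $\mathcal B$ and at most $h$ factors from the other rows.

For each unordered pair $\{a,b\}$ with $a\in\mathcal A$ and $b\in\mathcal B$, including $a=b$, divide the node pairs between the two clusters into $J=2m+h$ nearly equal parts. In an admissible monomial $\prod_tX(a_t,b_t)$, replace factor $t$ by $p^{-1}$ times the edge density of a layer in part $t$ of $\{a_t,b_t\}$. Average the product over a new batch.

From a fixed finite net of pattern mixtures, choose the $\hat\mu$ whose admissible moments are closest to these averages in the maximum norm. For each member of $\mathrm{Par}(\hat\mu)$, merge the retained clusters accordingly and place the other nodes arbitrarily. The resulting set of partitions is $\widehat{\mathfrak V}$.

## 4 Preliminary results

### 4.1 Notation

Constants depend only on $m,K,s,c_0$ and a failure probability $\delta\in(0,1)$. They are chosen in the order $\eta,\tau,\epsilon,\rho,C_1,C_2,C_0$. An event is *unlikely* if these choices can make its probability smaller than any prescribed constant.

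We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\Delta\|_{\infty\to1}=\max\{u^\top\Delta v:\|u\|_\infty,\|v\|_\infty\le1\}$. Put $q=Ld^2$. Under (S), both $n$ and $L$ are large. Also $\omega/(Ld)$ is small, because $\omega\le\log n+\log(Ld)$.

### 4.2 A frame without a condition number

**Lemma 1.** Fix $\epsilon>0$. Outside an unlikely event,
$$\|U\|\le1,\qquad \max_v\|U_v\|\le\beta/\sqrt n,\qquad \max_{i,j}\|(I-UU^\top)P_je_i\|\le\epsilon\sqrt n. \tag{4.1}$$

The frame may miss small global communities altogether. It serves only to describe the far endpoints of edges.

### 4.3 A concentration inequality for co-occurrences

Let $\Pi_j$ be the orthogonal projection onto the column space of $Z_j$. The target of $\widehat G_F$ is
$$G=\frac1n\sum_j\pi_jP_j^2\quad\text{(plain)},\qquad G=n\sum_j\pi_j\Pi_j\quad\text{(whitened, }s=0).$$

**Theorem 1.** For every $\eta\in(0,1)$ there are $\tau,\epsilon,\rho,\gamma>0$ such that the following holds when $C_0$ is large. Let $U$ be a fixed matrix satisfying (4.1), and let $|F|d\le\rho$. Then for all $S,T\subseteq F$ and $u\ge|S||T|$,
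$$\mathbb P\Big(\Big|\sum_{i\in S,\,i'\in T}(\widehat G_F-G)(i,i')\Big|>\eta u\Big)\le2e^{-\gamma qu}.$$

The exponential tail comes from using only layers with exactly two crossing edges. It permits union bounds over all subsets.

### 4.4 Identification by moments

**Lemma 2.** Two pattern mixtures with the same admissible moments are equal. Moreover, there is a constant $\eta_0>0$ with the following property. If $|\mathcal A|\le M$ and all admissible moments of $\mu$ and $\mu'$ differ by less than $\eta_0$, then $\mathrm{Par}(\mu)=\mathrm{Par}(\mu')$.

### 4.5 Matching moments

For $\xi\in[-1,1]^n$, let $\mathbb P_\xi$ be the law of one layer with edge probabilities
$$p\,(2+\xi_i\xi_{i'})/4. \tag{4.2}$$
If $\xi$ takes $w\ge2$ values, this is a block model whose connectivity matrix is positive semidefinite of corank $w-2$. Write $\mathbb P_\mu=\int\mathbb P_\xi\,d\mu(\xi)$.

**Lemma 3.** Let $|F|=N\ge1$, with $Nd\le1/2$ and $nd\ge1$. Suppose that $\mu$ and $\mu'$ are supported on vectors equal to one fixed vector outside $F$, and that they have the same moments of total degree less than $t$. Then
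$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})\le C_*(Nd)^t,\qquad C_*=8e^4 .$$

## 5 Main results

### 5.1 Recovering global memberships

**Theorem 2 (Global clustering).** For every $\delta$ there are constants $C_0,C$ such that, under (S) and for every parameter in $\Theta$, with probability at least $1-\delta$,
$$\mathcal L(\widehat{\mathbb V},\bar{\mathbb V})\le CR_{\rm glob}.$$

### 5.2 Recovering local memberships

**Theorem 3 (Local clustering).** For every $\delta$ there are constants $C_0,C$ such that, under (S) and for every parameter in $\Theta$, with probability at least $1-\delta$,
$$\mathcal L_H(\widehat{\mathfrak V},\mathfrak V)\le CR_{\rm loc}.$$
If $s=0$ and the $B_j$ are positive definite, both estimators can be computed in time polynomial in $n$ and $L$.

### 5.3 Matching lower bounds

**Theorem 4 (Optimality).** Let $c_0$ be small enough in terms of $m$ and $K$. There are constants $C_0,c>0$ such that, under (S),
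$$\inf_{\widehat{\mathbb V}}\sup_\Theta\mathbb P\Big(\mathcal L(\widehat{\mathbb V},\bar{\mathbb V})\ge\lfloor cR_{\rm glob}\rfloor\Big)\ge\frac14,\qquad
\inf_{\widehat{\mathfrak V}}\sup_\Theta\mathbb P\Big(\mathcal L_H(\widehat{\mathfrak V},\mathfrak V)\ge\lfloor cR_{\rm loc}\rfloor\Big)\ge\frac14 .$$
The infima are over all estimators. Each bound holds even when all $B_j$ equal one known positive semidefinite matrix.

As an illustration, take $s=0$, $m=16$, $L=n$ and $d=n^{-0.45}$. Each node then has about $n^{0.55}$ edges in total, and the global communities are recovered without error. Yet the minimax error for the local communities is of order $n^{1/4}$ nodes.

### 5.4 Exact recovery and the role of layer labels

**Corollary 1.** In the setting of Theorem 4, exact recovery over $\Theta$ is possible with probability $1-\delta$ if $L$ exceeds a large multiple of the quantity below. If $L$ is less than a small multiple of it, every estimator fails with probability at least $1/4$ somewhere in $\Theta$.

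| | Global communities | Local communities |
|---|---|---|
| $s=0$ | $d^{-2}$ | $d^{-\lfloor\log_2m\rfloor-1}$ |
| $s\ge1$ | $d^{-2}\log n$ | $d^{-2}\log n+d^{-h(m,s)}$ |

The errors in Theorem 4 are caused entirely by small global communities, as the next result shows.

**Corollary 2.** Assume (S) and Condition 1. Suppose that every global community has at least
$$C\Big(\frac{\log n}{Ld^2}+\frac1{dL^{1/h}}\Big)$$
nodes, for a large constant $C$. Then COMET, run with Algorithm 2 and with $\log n$ in place of $\omega$, recovers $\bar{\mathbb V}$ and $\mathfrak V$ exactly with probability at least $1-\delta$.

These results relate to earlier work as follows.

- Jing et al. (2020, Theorems 3 and 5) assume $L\le n$, global communities of linear size and $Ld\gtrsim\log^4n$. For local clustering they also need $\sqrt L\,d\gtrsim\log^{5/2}n$. Their bounds allow $O(n\log n/(Ld))$ errors. For $L\le n$, both rates in (2.2) are of smaller order, with no assumption on the global communities. If these have linear size, Corollary 2 gives zero errors under (S).
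- Lyu et al. (2023) recover the local partitions exactly for $m=2$. Their conditions involve the condition number of the concatenated membership matrix and a total degree at least of order $\log^6n$.
- Layer labels need not be recovered first. Suppose two equally likely classes share a connectivity matrix and differ in the memberships of $k$ nodes. Their layer distributions are within $kd$ in total variation. Even an observer who knows all parameters then mislabels each layer with probability at least $(1-kd)/2$. Corollary 1 still gives exact recovery of both partitions when $s=0$, $m=2$ and $L\ge Cd^{-2}$.

### 5.5 A computational barrier for singular matrices

Let $3$ divide $n$, and split the nodes into equal parts $V_-,V_0,V_+$. Under $H_0$, all layers follow (4.2) with $\xi=-1,0,1$ on these parts.

Under $H_1$, draw independent variables $z_i$, $i\in V_0$, equal to $\pm1$ with probability $3k/(2n)$ each and to $0$ otherwise. Each layer independently uses $\xi=z$ or $\xi=-z$ on $V_0$, with equal probabilities. Thus about $k\le n/3$ nodes switch communities.

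**Theorem 5.** Suppose that $1/n\le d\le1$ and $\lambda:=4Ld^2(3k^2/n+D)\le1/2$. Then every polynomial $f$ of degree at most $D$ in the entries of $A_1,\dots,A_L$ satisfies
$$(\mathbb E_1f-\mathbb E_0f)^2\le2\lambda\,\mathrm{Var}_0(f).$$

Hence, when $DLd^2\to0$, polynomials of degree $D$ cannot separate the hypotheses for $k\ll\sqrt{n/(Ld^2)}$. Theorem 2 locates most of the switching nodes as soon as $k\gg1+\omega/(Ld^2)$. The gap and its proof parallel those for sparse clustering (Löffler et al., 2022). Theorem 5 is evidence of hardness, and does not rule out all efficient algorithms.

## 6 Conclusion and discussion

Without separation between the classes, global communities are governed by second moments and local communities by moments of order $h(m,s)$. Neither task requires the layer labels.

Our results have limits. They concern fixed $m$ and $K$ and a fixed confidence level. The constant in Lemma 2 comes from compactness, so COMET is a theoretical construction, and we report no experiments.

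Polynomial time is proved only for positive definite connectivity matrices. For indefinite matrices, Lei et al. (2024) give evidence of a computational barrier. For singular ones, we do not know whether an efficient method reaches the boundary in Theorem 5. The rates for growing $m$, and for $nd\ll1$, also remain open.

## 7 Proofs

Besides Bernstein's and Pinsker's inequalities, we use three standard results.

- **Matrix Bernstein** (Tropp, 2012). Let $X_t$ be independent centered symmetric $n\times n$ matrices with $\|X_t\|\le1$ and $\|\sum_t\mathbb EX_t^2\|\le v$. Then $\mathbb P(\|\sum_tX_t\|\ge x)\le2n\exp(-x^2/(2v+2x/3))$.
- **Grothendieck.** If $X\succeq0$ has diagonal entries at most $1$, then $|\langle\Delta,X\rangle|\le1.8\|\Delta\|_{\infty\to1}$ for every $\Delta$.
- **Fano.** Suppose $H$ parameters are pairwise at distance at least $2r$, and their laws have pairwise divergence at most $\kappa$. Then under one of them, any estimator has loss at least $r$ with probability at least $1-(\kappa+\log2)/\log H$.

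### 7.1 Proof of Lemma 1

Condition on the labels of the first batch. Outside an unlikely event, each class has at least $c_0L'/2$ layers in it. We first show that for any fixed $\epsilon'>0$, outside an unlikely event,
$$\|(I-\widehat U\widehat U^\top)P_j\|\le\epsilon'n\quad\text{for all }j. \tag{7.1}$$

*Positive semidefinite case.* Write $\sum_lA_l=\bar P+E$, where $\bar P=p\sum_lP_{\ell_l}$. Matrix Bernstein with $v=L'd$ gives $\|E\|\le C\sqrt{L'd\log n}$ with probability at least $1-1/n$.

The rank of $\bar P$ is at most $mK$. By Weyl's inequality, every unit vector $x$ orthogonal to $\widehat U$ satisfies $x^\top\bar Px\le2\|E\|$. Since $\bar P\succeq(c_0L'p/2)P_j$,
$$\|P_jx\|^2\le n\,x^\top P_jx\le\frac{4n^2\|E\|}{c_0L'd}.$$
Together with (S), this proves (7.1).

*General case.* Fix $\theta\in(0,1)$. For given sign vectors, $\langle\mathbf A-\mathbb E\mathbf A,u\otimes v\otimes w\rangle$ is a sum of independent terms bounded by $2$, with total variance at most $4L'nd$. It exceeds $\theta L'nd$ with probability at most $\exp(-c\theta^2L'nd)$. There are $2^{2n+L'}$ choices of signs, and (S) makes $L'nd/(n+L')$ large. So, outside an unlikely event, $\|\mathbf A-\mathbb E\mathbf A\|_\square\le\theta L'nd$. The minimizer then satisfies $\|\mathbf T-\mathbb E\mathbf A\|_\square\le2\theta L'nd$.

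Let $p\widehat P$ be the average of the fitted slices over the layers of class $j$, and put $\Delta=P_j-\widehat P$. Taking $w$ to be the indicator of these layers gives $\|\Delta\|_{\infty\to1}\le4\theta n^2/c_0$. The entries of $\Delta$ lie in $[-1,1]$, so
$$\|\Delta\|^4\le\mathrm{tr}(\Delta^4)=\sum_{i,i'}\Delta(i,i')\,(\Delta e_{i'})^\top\Delta\,(\Delta e_i)\le n^2\|\Delta\|_{\infty\to1}.$$
Since $(I-\widehat U\widehat U^\top)\widehat P=0$, a small $\theta$ gives (7.1).

*Truncation.* Each column $x=P_je_i$ occurs at least $c_0n$ times in $P_j$. Thus (7.1) implies $\|(I-\widehat U\widehat U^\top)x\|\le\epsilon'\sqrt{n/c_0}$.

Write $U=\Lambda\widehat U$, where $\Lambda$ is diagonal with entries $0$ or $1$. It has at most $mKn/\beta^2$ zeros on its diagonal, so $\|(I-\Lambda)x\|\le\epsilon\sqrt n/4$. Finally,
$$x-UU^\top x=(I-\Lambda)x+\Lambda(I-\widehat U\widehat U^\top)x+\Lambda\widehat U\widehat U^\top(I-\Lambda)x .$$
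Taking $\epsilon'=\epsilon\sqrt{c_0}/2$ proves the last bound in (4.1). The other two hold by construction. ∎

### 7.2 Proof of Theorem 1

Take $\tau\le1$ and put $\beta_1=\beta^2/\tau$. In both versions, $|U_v^\top H_lU_{v'}|\le\beta_1/n$.

*The mean.* Condition on $\ell_l=j$ and put $\bar H=\mathbb E(H_l\mid\ell_l=j)$. The matrix $H_l$ is then independent of the edges between $F$ and $F^c$. So $L'$ times the expected contribution of the layer to entry $(i,i')$ is
$$\frac1n\sum_{\substack{v,v'\notin F\\(i,v)\ne(i',v')}}P_j(i,v)P_j(i',v')\,\zeta_{v,v'}\,U_v^\top\bar HU_{v'},$$
where $\zeta_{v,v'}\in[1-|F|d,1]$ is the probability that no other crossing edge is present.

Replacing $\zeta_{v,v'}$ by $1$ changes this by at most $\beta_1\rho$. Restoring the at most $3|F|n$ omitted pairs $(v,v')$ changes it by at most $3\beta_1|F|/n\le3\beta_1\rho$. It is therefore within $4\beta_1\rho$ of
$$x^\top U\bar HU^\top x',\qquad x=P_je_i/\sqrt n,\quad x'=P_je_{i'}/\sqrt n. \tag{7.2}$$
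Note that $\|x\|,\|x'\|\le1$. In the plain version, (4.1) shows that (7.2) is within $\epsilon$ of $x^\top x'=P_j^2(i,i')/n$.

For the whitened version, put $Q=P_j/n$ and $\Gamma=U^\top QU$, so that $\|Q\|\le1$. We make three approximations.

(i) The bound on the rows of $U$ gives $\|\mathbb E\Gamma_l-\Gamma\|\le2\beta^2|F|/n\le2\beta^2\rho$ and $\mathbb E\|\Gamma_l-\mathbb E\Gamma_l\|_{\rm F}^2\le4\beta^4/(nd)$. On real symmetric matrices, the map
$$X\mapsto(X^2+\tau I)^{-1}=\tau^{-1/2}\,\mathrm{Im}\,(X-\mathrm i\sqrt\tau I)^{-1}$$
is $\tau^{-3/2}$-Lipschitz, by the resolvent identity. Hence
$$\|\bar H-(\Gamma^2+\tau I)^{-1}\|\le2\beta^2\tau^{-3/2}\big(\rho+(nd)^{-1/2}\big).$$

(ii) Put $W=UU^\top$. By (4.1), $\|WQ-Q\|\le\|WQ-Q\|_{\rm F}\le\epsilon$. Thus $U\Gamma^2-Q^2U=((WQ)^2-Q^2)U$ has norm at most $2\epsilon$. Multiplying by the two inverses gives
$$\|U(\Gamma^2+\tau I)^{-1}-(Q^2+\tau I)^{-1}U\|\le2\epsilon/\tau^2 .$$
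Also $\|Wx'-x'\|\le\epsilon$. So $x^\top U(\Gamma^2+\tau I)^{-1}U^\top x'$ is within $3\epsilon/\tau^2$ of $x^\top(Q^2+\tau I)^{-1}x'$.

(iii) Since $s=0$, the range of $Q$ is the column space of $Z_j$. By (C1) and (C3), its nonzero eigenvalues are at least $c_0^2$ in absolute value. The vectors $x,x'$ lie in that range. So $x^\top(Q^2+\tau I)^{-1}x'$ is within $\tau/c_0^8$ of $x^\top(Q^2)^+x'=n\Pi_j(i,i')$, where $+$ denotes the pseudoinverse.

Choose $\tau$, then $\epsilon$, then $\rho$ small, and take $C_0$ large. Averaging over $j$ shows that every entry of $\mathbb E\widehat G_F-G$ on $F\times F$ is at most $\eta/2$ in absolute value.

*The fluctuation.* The sum of $\widehat G_F$ over $S\times T$ equals $(L'd^2)^{-1}\sum_lY_l$, where the $Y_l$ are independent and $|Y_l|\le2\beta_1$. If $Y_l\ne0$, the layer has two distinct crossing edges, one at $S$ and one at $T$. This has probability at most $|S||T|d^2\le ud^2$. Hence $\sum_l\mathrm{Var}(Y_l)\le4\beta_1^2uL'd^2$. Bernstein's inequality at the deviation $\eta uL'd^2/2$ completes the proof. ∎

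### 7.3 Proof of Lemma 2

Suppose $\mu\ne\mu'$, and let $\Omega$ be the support of $\mu-\mu'$. Then $1\le|\Omega|\le2m$. We construct a linear combination of admissible monomials that is $1$ at one point of $\Omega$ and $0$ at the others. Its integrals under $\mu$ and $\mu'$ differ, which proves the first claim.

Pick a point of $\Omega$, and let $\Omega_0$ consist of the points with the same $\mathcal B\times\mathcal B$ block. A product of at most $2m-1$ affine functions of this block is $1$ on $\Omega_0$ and $0$ on $\Omega\setminus\Omega_0$.

Let $Y$ be the set of distinct rows of the common block. Since $\sigma$ maps $\mathcal B$ onto the labels, every row of every pattern in $\Omega_0$ belongs to $Y$. By (C2) and (C3), $Y$ has rank at least $|Y|-s$. So any $w$ elements of $Y$ have rank at least $w-s$.

Given $w$ elements of $Y$ and one of them, $y$, there is a polynomial of degree at most $\min\{w-1,s+1\}$ that is $1$ at $y$ and $0$ at the others. For degree $w-1$, use one affine factor for each other element. For degree $s+1$, extend $\{y\}$ to a maximal affinely independent subset, which has at least $w-s$ elements. One affine function is $1$ at $y$ and $0$ on the rest of this subset. The at most $s$ remaining elements need one factor each.

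Now suppose $|\Omega_{t-1}|>1$. Some row $a\notin\mathcal B$ takes $w\ge2$ values on $\Omega_{t-1}$. Let $\Omega_t$ be the set of patterns in $\Omega_{t-1}$ having a least frequent value, and put $w_t=\min\{w,s+2\}$. Then $|\Omega_t|\le|\Omega_{t-1}|/w_t$. A polynomial of degree at most $w_t-1$ in row $a$ is $1$ on $\Omega_t$ and $0$ on $\Omega_{t-1}\setminus\Omega_t$.

The process ends at a single pattern, so $\prod_tw_t\le2m$. By (2.1), $\sum_t(w_t-1)\le h$. The product of all these polynomials is the required combination.

For the second claim, fix $\mathcal A$, $\mathcal B$, the number of terms and the maps $\sigma_j$. There are finitely many such choices. For each, the weights and the matrices $B_j$ range over a compact set on which $\mathrm{Par}$ is constant. On the product of two such sets with different values of $\mathrm{Par}$, the largest difference of admissible moments is continuous. It is positive by the first claim, so it has a positive minimum. Let $\eta_0$ be the least of these minima. ∎

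### 7.4 Proof of Lemma 3

Only the at most $Nn$ node pairs meeting $F$ matter. Let $\mathbb Q$ make these pairs independent $\mathrm{Bern}(p/4)$. The edge probabilities $p_e(\xi)$ lie in $[p/4,3p/4]$, so
$$d\mathbb P_\xi/d\mathbb Q\ge(1-p)^{Nn}\ge1/2 .$$

Put $v=(p/4)(1-p/4)$ and $\chi_e=(A_e-p/4)/\sqrt v$. Then $d\mathbb P_\xi/d\mathbb Q=\prod_e(1+\theta_e\chi_e)$, where $\theta_e=(p_e(\xi)-p/4)/\sqrt v$ satisfies $\theta_e^2\le2p$. By Parseval's identity,
$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})\le\chi^2(\mathbb P_\mu\|\mathbb P_{\mu'})\le2\sum_\alpha\Big(\int\prod_{e\in\alpha}\theta_e\,d(\mu-\mu')\Big)^2,$$
where $\alpha$ runs over sets of pairs meeting $F$.

Let $\deg\alpha$ count the pairs inside $F$ twice and the other pairs once. The integrand is a polynomial of degree at most $\deg\alpha$ in $(\xi_i)_{i\in F}$. So the terms with $\deg\alpha<t$ vanish. Since $Nd\le1$, the right side is at most
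$$8(Nd)^t\sum_\alpha(2p)^{|\alpha|}(Nd)^{-\deg\alpha}\le8(Nd)^t\exp\Big(\frac{2pNn}{Nd}+\frac{2pN^2}{(Nd)^2}\Big).$$
The exponent is $2+2/(nd)\le4$. ∎

### 7.5 Proof of Theorem 2

We condition on a frame satisfying (4.1). Whenever a new batch is used, we also condition on all earlier batches.

**The case $s=0$.** The whitened matrix $G$ is positive semidefinite, has entries in $[0,1/c_0]$, and is constant on products of global communities. If $i$ and $i'$ are in different global communities, some class separates them, and therefore
$$G(i,i')\le G(i',i')-c_0. \tag{7.3}$$

Consider one round of Algorithm 1. We have $k-1<C_1/q$ and $\lfloor\rho/(2d)\rfloor\ge\rho/(4d)$. So (S) and the stopping rule give $N>4M^2(k-1)$. In particular, $N\ge k$ and $qN\ge C_1$.

*The projection is accurate.* Apply Theorem 1 with $u=N^2$ to all pairs of subsets of $F$. Outside an event of probability $2(4e^{-\gamma C_1})^N$, all the sums are at most $\eta N^2$ in absolute value. With $G$ restricted to $F\times F$, this gives $\|\widehat G_F-G\|_{\infty\to1}\le4\eta N^2$. The matrix $G$ is feasible for the projection. By convexity and Grothendieck's inequality,
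$$\|\widetilde G-G\|_{\rm F}^2\le\langle\widehat G_F-G,\widetilde G-G\rangle\le14.4\,\eta N^2/c_0<\eta_1^2N^2. \tag{7.4}$$

*The set $T$ is nearly pure.* Call $i\in F$ good if $\|\widetilde G_i-G_i\|^2\le\eta_1N$. By (7.4), at most $\eta_1N$ nodes are not good. Take $\eta$ so small that $\eta_1\le1/(4M)$ and $36\eta_1<c_0^2/(4M^2)$.

The largest global community in $F$ has at least $N/(2M)$ good nodes. They all lie in the candidate set centered at any one of them. Hence $|T|\ge N/(2M)$, and some global community $\mathcal V$ has at least $N/(4M^2)$ good nodes in $T$.

For good nodes $i,i'\in T$, the triangle inequality gives $\|G_i-G_{i'}\|^2\le36\eta_1N$. If $i\in\mathcal V$ and $i'\notin\mathcal V$, then (7.3) gives $\|G_i-G_{i'}\|^2\ge c_0^2N/(4M^2)$. So every good node of $T$ lies in $\mathcal V$, and
$$|T\setminus\mathcal V|\le\eta_1N\le2M\eta_1|T| .$$

*Few nodes are misjudged.* Fix $i_0\in\mathcal V$. For every $i\in V$,
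$$|G[i,T]-G(i,i_0)|\le\frac{2M\eta_1}{c_0},\qquad |\widehat G_F[T,T]-G(i_0,i_0)|\le\frac{4M\eta_1}{c_0}+4M^2\eta .$$
By (7.3), for small $\eta$ the test correctly decides whether $i\in\mathcal V$, unless $|\widehat G_{T\cup\{i\}}[i,T]-G[i,T]|>\eta$.

Theorem 1 applies because $(|T|+1)d\le\rho$. By Markov's inequality, the probability of $k$ or more mistakes is at most
$$\frac{2|V|}k\exp\Big(-\frac{\gamma qN}{2M}\Big).$$
If $N=|V|$, this is at most $2x\exp(-\gamma C_1x/(2M))$ with $x=N/k\ge1$. Otherwise it is at most $2n\exp(-\gamma\rho Ld/(8M))$. In either case the event is unlikely.

*Combining the rounds.* Outside an unlikely event, each round makes at most $k-1$ mistakes. The community selected in a round has at least $N/(4M^2)>k-1$ nodes in $V$, so it was not selected before. If $M$ rounds take place, all communities have been selected and at most $M(k-1)$ nodes remain. So at most $4M^2(k-1)$ nodes remain in every case.

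Deleting these nodes and the mistakes makes $\widehat{\mathbb V}$ and $\bar{\mathbb V}$ identical. The loss is at most $(4M^2+M)(k-1)\le CR_{\rm glob}$.

**The case $s\ge1$.** For the plain version, $G(i,i')=\langle x_i,x_{i'}\rangle$ with $x_i=(\sqrt{\pi_j/n}\,P_je_i)_j$. These vectors lie in the unit ball of a space of dimension at most $mK$. They are constant on global communities. By (C1) and (C2), different global communities have $\|x_i-x_{i'}\|^2\ge c_0^4$. Let $x_S$ be the average of the $x_i$ over $S$.

We have $kd\le d+C_1\omega/(Ld)\le\rho/2$, so Theorem 1 applies. Also $qk\ge C_1\omega$, and $\log(en/k)\le\omega$ when $C_1\ge e$. By a union bound, outside an event of probability $2\exp(2k\omega-\gamma C_1k\omega)$,
$$|g(S,T)-\langle x_S,x_T\rangle|\le\eta\quad\text{for all sets }S,T\text{ of size }k .$$
The vectors $x_T$, $T\in\mathcal T$, are then $\sqrt\eta$-separated, so $|\mathcal T|\le J_0:=(1+2/\sqrt\eta)^{mK}$. By maximality, every $x_S$ is within $3\sqrt\eta$ of one of them.

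Let $x\ne x'$ be the vectors of two global communities with at least $k$ nodes each. Both have the form $x_S$. Since
$$\|x-x'\|^2=\langle x-x',x\rangle-\langle x-x',x'\rangle,$$
some $T\in\mathcal T$ has $|\langle x-x',x_T\rangle|\ge c_0^4/2-6\sqrt\eta$. This exceeds $4\eta$ when $\eta$ is small.

Call $i$ bad if some coordinate of $\phi(i)$ differs from $\langle x_i,x_T\rangle$ by more than $\eta$. By Theorem 1, the expected number of bad nodes is at most
$$2J_0n\,e^{-\gamma C_1\omega}. \tag{7.5}$$
Since $n/k\le e^\omega$, Markov's inequality makes it unlikely that $k$ or more nodes are bad.

Call a node stray if it is bad or its global community has fewer than $k$ nodes. There are at most $(M+1)(k-1)$ stray nodes. On all other nodes, the relation in Algorithm 2 is exactly membership in the same global community. So the set chosen by the algorithm omits at most $(M+1)(k-1)$ nodes. Deleting the omitted nodes and the stray nodes makes the partitions identical. The loss is at most $2(M+1)(k-1)\le CR_{\rm glob}$. ∎

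### 7.6 Proof of Theorem 3

Condition on the success of Step 2. Then $\widehat{\mathbb V}$ and $\bar{\mathbb V}$ agree outside a set $\mathcal N$ with $|\mathcal N|\le CR_{\rm glob}\le\alpha k^*$. Here $\alpha=C/C_2$ can be made as small as we wish.

*The true pattern mixture.* Each retained cluster $\widehat{\mathcal V}_a$ agrees outside $\mathcal N$ with a global community $\mathcal V_a$, and different clusters give different communities. Thus $|\mathcal A|\le M$. At most $Mk^*$ nodes outside $\mathcal N$ lie in clusters that are not retained.

By (S), $k^*\le2C_2/d\le c_0n/(2M)$. Every local community contains a global community with at least $c_0n/M$ nodes, and the corresponding cluster is an anchor. Let $X_j(a,b)$ be the value of $P_j$ on $\mathcal V_a\times\mathcal V_b$. It follows that $X_j$ is a pattern whose partition of $\mathcal A$ is the one induced by $\mathbb V^j$. Put $\mu=\sum_j\pi_j\delta_{X_j}$.

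*Bias.* Fix an admissible monomial, and condition on $\ell_l=j$. Its estimated factors use disjoint sets of node pairs, so they are independent.

Each part for $\{a,b\}$ has at least $|\widehat{\mathcal V}_a||\widehat{\mathcal V}_b|/(4J)$ pairs. At most $2\alpha|\widehat{\mathcal V}_a||\widehat{\mathcal V}_b|$ of them meet $\mathcal N$. The mean of the corresponding factor therefore lies in $[0,1]$ and is within $8J\alpha$ of $X_j(a,b)$. Averaging over $j$, the estimated moment has bias at most $8J^2\alpha$.

*Variance.* The conditional second moment of a factor is at most
$$1+\frac{4J}{p|\widehat{\mathcal V}_a||\widehat{\mathcal V}_b|}\le1+\frac{8JM}{c_0|\widehat{\mathcal V}_a|d}.$$
If $a$ is an anchor, this is at most $2$, because $nd\ge C_0$. Otherwise it is at most $1+C'L^{1/h}/C_2$, because $k^*d\ge C_2L^{-1/h}$. There are at most $h$ factors of the second kind. So the variance of the batch average is at most
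$$\frac{2^{2m}}{L'}\Big(1+\frac{C'L^{1/h}}{C_2}\Big)^h\le C''\Big(L^{-1/h}+\frac1{C_2}\Big)^h,$$
where $C'$ and $C''$ do not depend on $C_2$.

*Conclusion.* The number of admissible monomials is bounded. By Chebyshev's inequality, outside an unlikely event all estimated moments are within $\eta_0/4$ of those of $\mu$.

Choose the net so that it approximates the moments of every pattern mixture within $\eta_0/4$. Then the moments of $\hat\mu$ and $\mu$ differ by at most $3\eta_0/4$. Lemma 2 gives $\mathrm{Par}(\hat\mu)=\mathrm{Par}(\mu)$. Hence
$$\mathcal L_H(\widehat{\mathfrak V},\mathfrak V)\le|\mathcal N|+Mk^*\le(M+1)C_2R_{\rm loc}.$$

In the positive definite case, Step 1 is an eigendecomposition. Step 2 solves at most $M$ convex programs, and the slack in (7.4) allows them to be solved approximately. Step 3 searches a net of constant size. The total time is polynomial. ∎

### 7.7 Proof of Theorem 4

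We use three families of the form (4.2). In each, $\xi$ takes values in a grid of at most $s+2$ equally spaced points from $-1$ to $1$. Any two vectors that we compare agree outside a set $F$ with $|F|\le1/(2d)\le n/(2C_0)$. The remaining nodes are spread nearly evenly over the grid. All class weights are at least $2^{1-h}$. So Condition 1 holds when $c_0$ is small.

For two such vectors, the distance between the induced partitions equals their Hamming distance. Indeed, deleting fewer than $|F|$ nodes leaves a representative of every label outside $F$. The partitions can then agree only if the labels agree on all surviving nodes.

Below, $c_1$ is a small constant and $N_0$ is a large one.

**(a) The term $R_{\rm glob}$ for $s=0$.** Use the grid $\{-1,1\}$, and let $|F|=N=\lfloor c_1/q\rfloor$. For $z\in\{\pm1\}^F$, let $\mu_z$ give probability $1/2$ to each of $\xi_F=z$ and $\xi_F=-z$. All $\mu_z$ have the same first moments. By Lemma 3 with $t=2$, the laws of the $L$ layers have pairwise divergence at most $C_*qN^2\le C_*c_1N$.

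A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the cube. A greedy choice thus gives at least $e^{N/8}/2$ vectors such that, for distinct $z,z'$, the vector $z$ is at distance at least $N/4$ from both $z'$ and $-z'$.

The corresponding sets of local partitions are $N/4$-separated. So are the global partitions, whose restrictions to $F$ are given by the signs of $z$. For $N\ge N_0$, Fano's inequality gives a loss of at least $N/8$ with probability at least $1/2$, for either loss.

**(b) The term $R_{\rm glob}$ for $s\ge1$.** Use the grid $\{-1,0,1\}$, with nearly equal parts $V_-,V_0,V_+$. Put $N=\lfloor c_1\omega/q\rfloor$. For $S\subset V_0$ of size $N$, let $\mu_S$ change $\xi$ to $+1$ on all of $S$ or to $-1$ on all of $S$, with equal probabilities. The first moments do not depend on $S$. Lemma 3 with $F=S\cup S'$ bounds the pairwise divergences by $4C_*qN^2\le4C_*c_1N\omega$.

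For fixed $S$, the fraction of sets $S'$ with $|S\cap S'|>N/2$ is at most $2^N(N/|V_0|)^{N/2}\le(16N/n)^{N/2}$. For $c_1\le1/16$ we have $n/N\ge e^\omega/(c_1\omega)\ge16e^{\omega/2}$. A greedy choice thus gives at least $e^{N\omega/4}$ sets with $|S\setminus S'|\ge N/2$ for all distinct $S,S'$.

The sets of local partitions are then $N/2$-separated. The same is true of the global partitions, because a node of $S\setminus S'$ and a node of $V_0\setminus(S\cup S')$ are together under $S'$ and apart under $S$. For $N\ge N_0$, Fano's inequality gives a loss of at least $N/4$ with probability at least $1/2$, for either loss.

In (a) and (b), if $N<N_0$ then $\lfloor cR_{\rm glob}\rfloor=0$ for small $c$. So both losses obey the lower bound $\lfloor cR_{\rm glob}\rfloor$.

**(c) The term $1/(dL^{1/h})$.** Let $w_1,\dots,w_r$ attain the maximum in (2.1), and use the grid $y_0<\dots<y_{s+1}$. Consider the signed measure
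$$\nu=\bigotimes_{t=1}^r\ \sum_{u=0}^{w_t-1}(-1)^u\binom{w_t-1}u\delta_{y_u}.$$
Factor $t$ is a finite difference of order $w_t-1$. A monomial of total degree less than $h=\sum_t(w_t-1)$ has degree less than $w_t-1$ in some variable $t$. So $\nu$ annihilates all such monomials.

The positive and negative parts of $\nu$ have disjoint supports, integer weights, and mass $2^{h-1}$ each. Signs alternate along the grid, so each part has at most $\lceil\frac12\prod_tw_t\rceil\le m$ atoms.

Put $k'=\lfloor c_1/(dL^{1/h})\rfloor$. If $k'=0$ there is nothing to prove. Otherwise take disjoint sets $S_1,\dots,S_r$ of size $k'$, and let $F$ be their union. An atom of $\nu$ defines a vector $\xi$ by placing its coordinate $t$ on all of $S_t$. The normalized positive and negative parts then give two parameters in $\Theta$ whose moments agree below degree $h$.

Their sets of local partitions are at distance at least $k'$. Since $r\le h$, Lemma 3 bounds the divergence between their laws by
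$$C_*L(rk'd)^h\le C_*(hc_1)^h\le1/2 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Under one of the two parameters, any estimator therefore has loss at least $k'/2$ with probability at least $1/4$.

Using the construction for the larger term of $R_{\rm loc}$ completes the proof. ∎

### 7.8 Proofs of Corollaries 1 and 2

The losses are integers. So Theorems 2–4 give exact recovery when the rate is below a small constant, and failure when it is above a large constant.

For Corollary 1 it remains to examine $R_{\rm glob}=\log(nq)/q$ when $s\ge1$. It is small if $q\ge C\log n$. It is at least $1/(2c)$ if $n^{-1/2}\le q\le c\log n$. It is at least $\sqrt n$ if $q<n^{-1/2}$, because $\omega\ge1$ under (S).

For Corollary 2, the analysis of Algorithm 2 does not use (C3). It remains valid with $\log n$ in place of $\omega$, since there are at most $n^k$ sets of size $k$. By (7.5), it is now unlikely that any node is bad. By assumption, every global community has at least $k$ nodes. So there are no stray nodes, and $\widehat{\mathbb V}=\bar{\mathbb V}$. Every cluster also has at least $k^*$ nodes and is retained. Section 7.6 with $\mathcal N=\emptyset$ gives $\widehat{\mathfrak V}=\mathfrak V$. ∎

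### 7.9 Proof of Theorem 5

The hypotheses differ only on node pairs meeting $V_0$, and these are independent $\mathrm{Bern}(p/2)$ under $H_0$. Let $\xi^l$ be the vector used by layer $l$ under $H_1$. Expand the likelihood ratio in the orthonormal product basis of $H_0$, and note that $(p/4)^2/\{(p/2)(1-p/2)\}\le p$. By the Cauchy–Schwarz inequality,
$$(\mathbb E_1f-\mathbb E_0f)^2\le\mathrm{Var}_0(f)\sum_{1\le|\alpha|\le D}p^{|\alpha|}\Big(\mathbb E\prod_{(\{i,v\},l)\in\alpha}\xi_i^l\xi_v^l\Big)^2. \tag{7.6}$$
Here $\alpha$ runs over sets of edges meeting $V_0$, each marked with its layer.

Because the layers have independent signs, a term vanishes unless $\alpha$ has an even number of edges between $V_0$ and $V_0^c$ in every layer. Pair these edges within layers by a fixed rule. Then $\alpha$ becomes a set of $t\le D$ distinct items. An item is either an edge inside $V_0$, with weight $p$, or two crossing edges in one layer, with weight $p^2$.

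Each item has two ends in $V_0$. The items with given ends have total weight at most $Lp+Ln^2p^2\le2q$. Up to sign, the expectation in (7.6) is that of the product of the $z_i$ over all $2t$ ends. Each set of items can be listed in $t!$ orders, so the sum in (7.6) is at most
$$\sum_{t=1}^D\frac{(2q)^t}{t!}\sum_{i_1,\dots,i_{2t}\in V_0}\big(\mathbb Ez_{i_1}\cdots z_{i_{2t}}\big)^2=\sum_{t=1}^D\frac{(2q)^t}{t!}\,\mathbb E\langle z,z'\rangle^{2t},$$
where $z'$ is an independent copy of $z$.

The size $W$ of the common support of $z$ and $z'$ is binomial with mean $a=3k^2/n$. Size-biasing gives $\mathbb EW^t\le a\,\mathbb E(W+1)^{t-1}$. By induction and Minkowski's inequality, $\mathbb EW^t\le(a+t)^t$.

Given $W$, the inner product $\langle z,z'\rangle$ is a sum of $W$ independent signs. Therefore
$$\mathbb E\langle z,z'\rangle^{2t}\le(2t-1)!!\;\mathbb EW^t\le2^tt!\,(a+D)^t .$$
The sum in (7.6) is thus at most $\sum_{t\ge1}\lambda^t\le2\lambda$. ∎
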